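# A Cube-Root Law for Optimal Arms Identification with Many Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In Optimal Arms identification with Knapsacks (OAK), a learner must find the support of an unknown packing program before exploration exhausts a budget $B$. Existing guarantees are stated in terms of instance gaps, and they do not say how hard a typical instance is. We answer this question for Gaussian instances in which the numbers of arms and of resources are both of order $n$. For $n\le B\le cn^4$, the smallest achievable expected number of misidentified arms is $\Theta((n^4/B)^{1/3})$. Identifying all optimal arms takes a budget $\Theta(n^4)$. Uniform exploration attains both rates, and the lower bounds hold for every adaptive algorithm. In comparison, the vertex-gap complexity of these instances is $\Omega(n^7)$ with constant probability. The results follow from a sharp noise-sensitivity theorem for random matrix games: noise of relative size $\epsilon\gtrsim n^{-3/2}$ changes a fraction $\Theta(\epsilon^{2/3})$ of the optimal support in expectation.

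## 1. Introduction

In best arm identification, a learner samples a set of arms and then names the one with the highest mean (Audibert et al., 2010). When pulls consume limited resources, as in bandits with knapsacks (Badanidiyuru et al., 2013), the best policy mixes several arms according to a linear program. Li et al. (2023) introduced the OAK problem, which asks for the support of that mixture and charges exploration to the same knapsacks. They measured its difficulty by a quantity $H$ built from the gaps between the best vertices of the feasible region.

A planner with hundreds of products and hundreds of resources knows none of these gaps. For such a planner the natural question is: *on a typical instance, how many of the optimal arms can a given budget identify?*

There is an obvious guess. Spreading a budget $B$ over about $n$ arms leaves a relative error $\epsilon\approx\sqrt{n/B}$ in each estimate. If each arm were compared with a threshold, a fraction $\epsilon$ of the arms would be misplaced. An accept/reject algorithm would then do better by concentrating on the doubtful arms.

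With many knapsacks, both parts of this guess are wrong. Errors in the accepted arms move the resource prices. The new prices bring other arms into the support, and these arms change which resources bind. We show that this feedback raises the fraction of errors from $\epsilon$ to $\epsilon^{2/3}$, and that no sampling rule avoids it.

### 1.1. Our contributions

We study instances whose consumption per unit of reward is independent Gaussian, with $m$ arms, a comparable number $d$ of resources, and $n=m+d$.

First, we determine the noise sensitivity of the support of a Gaussian matrix game (Theorem 3.1). The support starts to change at noise level $n^{-3/2}$. Above that level, the expected number of changes has order $n\epsilon^{2/3}$, with no logarithmic loss in either direction.

Second, we obtain the optimal identification rates (Theorems 3.2 and 4.1).

| Goal | Optimal order |
|---|---|
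| Expected number of misidentified arms, $n\le B\le cn^4$ | $(n^4/B)^{1/3}$ |
| Budget for exact identification with a small constant error probability | $n^4$ |
| Error probability, $n^4\le B\le e^{cn}$ | between $n^2/\sqrt B$ and $(n^2/\sqrt B)^{1-\eta}$, for any $\eta>0$ |

Last, we show that $H\gtrsim n^7$ with constant probability (Proposition 5.1). On those instances, a guarantee whose exponent is $O(B/H)$ needs a budget of order at least $n^7$, although $n^4$ suffices.

## 2. Problem Setup and Technical Preliminaries

We write $A_i$ for the $i$-th column of $A$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $\triangle$ is symmetric difference.

Fix $\kappa\ge1$. We assume throughout that $1/\kappa\le m/d\le\kappa$, that $n=m+d$ is large enough in terms of $\kappa$, and that $B\ge n$. The positive constants $c,K$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$ and on any displayed subscript. An event is *overwhelming* if its probability is $1-O(e^{-cn})$.

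### 2.1. Problem setup

There are $m$ arms, $d$ resources and $T$ rounds. Each resource has capacity $B=bT$. In each round the learner pulls an arm and observes its reward and its consumption vector. Exploration ends after round $T$, or earlier if a capacity is exceeded or the learner stops. The learner then outputs a set $\mathcal O\subseteq[m]$.

A **random instance** is defined as follows. Fix $b\in(0,1/8)$, $\sigma\in(0,1/8]$ and any $\mu\in[1/2,1]^m$. Draw $A\in\mathbb R^{d\times m}$ with independent $N(0,1)$ entries. Each pull of arm $i$ succeeds independently with probability $\mu_i$. A failure earns and consumes nothing. A success earns $1$ and consumes
$$\tfrac12\mathbf 1+\sigma(A_i+\xi),$$
where $\xi\sim N(0,I_d)$ is drawn afresh. The mean reward is $\mu_i$, and the mean consumption is $C_i=\mu_i(\frac12\mathbf 1+\sigma A_i)$. All probabilities include the draw of $A$.

When time is not a binding resource, the optimal arms depend only on the ratios $C_{j,i}/\mu_i$. The model makes these ratios independent and identically distributed. No constant below depends on $\sigma$, so $\sigma$ can be taken small enough that all observations lie in $[0,1]$ with probability as close to one as desired.

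### 2.2. Linear relaxation

The set $\mathcal X^*$ of optimal arms is the support of the solution of
$$\max\ \mu^\top y\quad\text{s.t.}\quad Cy\le b\mathbf 1,\quad \mathbf 1^\top y\le1,\quad y\ge0. \tag{1}$$
The slack in the time constraint plays the role of the null arm.

Consider the zero-sum game with matrix $A$. Let the probability vector $x$ minimize $\max_j(Ax)_j$, let the probability vector $w$ maximize $\min_i(A^\top w)_i$, and let $v$ be the common value. The reduced costs and slacks are
$$R=A^\top w-v\mathbf 1\ge0,\qquad s=v\mathbf 1-Ax\ge0 .$$
Put $S=\operatorname{supp}x$ and $J=\operatorname{supp}w$.

We use the following standard facts (see Cosson & Massoulié, 2026, Proposition 2.1). Almost surely $x$ and $w$ are unique, $|S|=|J|$, and exactly one member of each pair $(x_i,R_i)$ and $(w_j,s_j)$ is positive. The same holds for every subgame, and every square submatrix is invertible. Replacing $A$ by $-A^\top$ exchanges $(x,R,S)$ with $(w,s,J)$. We call this *transposition*.

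**Lemma 2.1.** *For suitable constants $c$ and $K$, the following event is overwhelming:*
$$\|A\|\le2\sqrt n,\qquad |v|,\|x\|,\|w\|\le K/\sqrt n,\qquad |S|\le(1-c)\min(m,d).$$

We call such a matrix *regular*. The proof is in Appendix A.1.

For regular $A$ we have $\mathcal X^*=S$. To see this, write $(\mu_iy_i)_i=\lambda\tilde x$, where $\tilde x$ is a probability vector. The objective of (1) is $\lambda$, and the knapsack constraints read
$$\lambda\big(\tfrac12+\sigma\max_j(A\tilde x)_j\big)\le b. \tag{2}$$
Since $\max_j(A\tilde x)_j\ge v$ and $\sigma|v|\le1/4$, these constraints force $\lambda\le4b$ and $\mathbf 1^\top y\le8b<1$. The time constraint is therefore redundant, and the optimum has $\tilde x=x$.

## 3. UniformOAK Algorithm and Complexity Measure

### 3.1. UniformOAK algorithm

The algorithm solves one linear program and needs neither $\mu$ nor $\sigma$.

**Algorithm 1** UniformOAK

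1. Pull each arm until it has $\ell=\lfloor B/m\rfloor$ successes.
2. Form the matrix whose $i$-th column is the average consumption over the successes of arm $i$.
3. Output the support of the minimizing strategy in the game with this matrix. If exploration was cut short, output $\emptyset$.

### 3.2. Complexity measure

Let $G$ be an independent copy of $A$, let $\rho\in[1/2,1)$, and put $\epsilon=\sqrt{1-\rho^2}$. We consider two couplings:
$$\text{full:}\ \ A'=\rho A+\epsilon G,\qquad\qquad \text{row:}\ \ A'=A+\big((\rho-1)A+\epsilon G\big)\tfrac{\mathbf 1\mathbf 1^\top}{m}.$$
The full coupling describes the estimate formed by Algorithm 1. The row coupling perturbs only the vector of row means $u=A\mathbf 1/m$. In both cases $(A,A')$ has the same law as $(A',A)$.

Primes denote objects of the game $A'$. Define
$$N=|S\triangle S'|,\qquad M=n\epsilon^{2/3},\qquad \bar M=\max(M,1).$$

**Theorem 3.1.** *There is a constant $M_0\ge 1$ such that, under either coupling:*

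1. *$\|N\|_p\lesssim_p\bar M$ for every $p\ge1$.*
2. *If $M\le1$, then $\mathbb P(N\ge1)\lesssim_\eta(n^{3/2}\epsilon)^{1-\eta}+e^{-cn}$ for every $\eta\in(0,1)$.*
3. *If $M\ge M_0$, then $\mathbb P(N\ge cM)\ge c$.*
4. *If $M\le M_0$, then $\mathbb P(N\ge1)\gtrsim n^{3/2}\epsilon$.*

*Proof Sketch.* Let $\delta$ be the fraction of arms and resources whose status changes, and let $\theta$ be the relative movement of the strategies. Let $\Lambda$ be the Lagrangian gap between the two solutions, in units of $n^{-1/2}$. We prove precise forms of four relations.

- $\theta\lesssim\delta$, because moving the prices by $\theta$ makes a fraction of order $\theta$ of the unused arms profitable.
- $\delta^3\lesssim\Lambda$, because each change contributes the product of a primal and a dual variable, and few variables are much smaller than $\delta$.
- $\Lambda\lesssim\epsilon\theta\sqrt\delta$, because the new basis can be described in $O(n\delta)$ bits, which limits the correlation between the movement and the noise.
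- $\mathbb E\Lambda\gtrsim\epsilon^2$ under the row coupling, by a direct computation.

The first three relations give $\delta\lesssim\epsilon^{2/3}$. The fourth then forces $\theta\gtrsim\epsilon^{2/3}$, and hence $\delta\gtrsim\epsilon^{2/3}$. Appendix A contains the complete proof. □

### 3.3. Theoretical result

**Theorem 3.2.** *On a random instance, Algorithm 1 satisfies*
$$\mathbb E|\mathcal O\triangle\mathcal X^*|\lesssim(n^4/B)^{1/3}\qquad\text{for }B\le n^4,$$
*and, for every $B\ge n$ and $\eta\in(0,1)$,*
$$\mathbb P(\mathcal O\ne\mathcal X^*)\lesssim_\eta\big(n^2/\sqrt B\big)^{1-\eta}+e^{-cn}.$$

*Proof.* The algorithm needs $\ell m\le B$ successes. Since $T\ge8B$ and $\mu_i\ge1/2$, it is overwhelming that $T$ rounds suffice.

It is also overwhelming that, for every resource $j$, the average of $|A_{j,i}|$ over the arms and the average of $|\xi_j|$ over the $\ell m$ successes are both at most $2$. On this event the consumption of each resource never exceeds $\ell m(\frac12+4\sigma)\le B$.

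Adding a constant to a game, or multiplying it by a positive scalar, does not change its strategies. So on an overwhelming event, $\mathcal X^*=S$ and $\mathcal O$ is the support for the matrix $A+G/\sqrt\ell$. This matrix is proportional to $A'$ in the full coupling with $\epsilon^2=1/(\ell+1)\asymp n/B$. Hence $M\asymp(n^4/B)^{1/3}$, and parts 1 and 2 of Theorem 3.1 give the two bounds. The second bound is trivial when $M>1$. □

## 4. Lower Bound

The lower bound rests on one observation. Every successful pull carries the same information about the row means of $A$, whichever arm was chosen.

**Theorem 4.1.** *On a random instance, every algorithm satisfies*
$$\mathbb P\Big(|\mathcal O\triangle\mathcal X^*|\ge c\,(n^4/B)^{1/3}\Big)\ge c\qquad\text{for }B\le cn^4,$$
*and, for every $B\ge n$,*
$$\mathbb P(\mathcal O\ne\mathcal X^*)\ge c\min\big(1,n^2/\sqrt B\big)-O(e^{-cn}).$$
*This holds even if the algorithm is told $\mu$ and the matrix $\bar A=A-u\mathbf 1^\top$.*

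*Proof.* Let $k=\lceil4B\rceil$. Draw independent noise vectors $\xi_1,\xi_2,\dots$ in advance, and use $\xi_l$ for the $l$-th success.

It is overwhelming that every column of $A$ has mean at least $-1$ and that $\sum_{l\le k}\mathbf 1^\top\xi_l/d\ge-k/2$. On this event, the first $k$ successes consume at least $5k/16>B$ per resource on average, whichever arms produce them. Thus $\mathcal O=\mathcal O^\circ$ on an overwhelming event, where $\mathcal O^\circ$ is the output when exploration is also stopped at the $k$-th success.

Give the algorithm $\bar A$, the success coins, and the vectors $u+\xi_1,\dots,u+\xi_k$. Together with its own randomness, these data determine $\mathcal O^\circ$. The vector $u\sim N(0,I_d/m)$ is independent of $\bar A$.

Let $u'$ be a conditionally independent copy of $u$ given these data, and put $A'=\bar A+u'\mathbf 1^\top$. The coordinate pairs of $(u,u')$ are independent and jointly Gaussian with correlation $\rho=k/(k+m)$. So $(A,A')$ has the law of the row coupling with $\epsilon^2\asymp n/B$.

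The pairs $(\mathcal O^\circ,S)$ and $(\mathcal O^\circ,S')$ have the same law. For every $h>0$, the triangle inequality therefore gives
$$\mathbb P(N\ge h)\le2\,\mathbb P\big(|\mathcal O^\circ\triangle S|\ge h/2\big).$$
Apply parts 3 and 4 of Theorem 3.1, and use that $\mathcal X^*=S$ is overwhelming. □

## 5. Comparison with Vertex Gaps

Let $\Delta_i$ be the difference in objective value between the best and the $i$-th best vertex of (1). The complexity measure of Li et al. (2023) is $H=\max_{2\le i\le m}i/\Delta_i^2$.

**Proposition 5.1.** *With probability at least $c$, a random instance has $\Delta_2\lesssim b\sigma n^{-7/2}$, and hence $H\gtrsim n^7$.*

The proof is in Appendix B. The reason for the discrepancy is that the second-best vertex lies very close to the optimum. Its gap is tiny, but the noise in comparing the two vertices is also tiny, and $H$ records only the gap.

## 6. Related Work

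### 6.1. Pure exploration problems

The OAK problem and the measure $H$ are due to Li et al. (2023). Tang et al. (2024) report errors in two lemmas of that paper; we use only its definitions. They also give instance-dependent bounds for identifying the support when exploration is unconstrained. Their upper bound treats $d$ as a constant and carries a factor of order $m^{d+2}$.

Li et al. (2021) identify the optimal arms as a step in regret minimization. Carlsson et al. (2024) treat known constraints at fixed confidence, and Jiang & Zhang (2026) identify supports of noisy matrix games. These results are all stated through instance-dependent parameters.

For unconstrained Bayesian best arm identification, Atsidakou et al. (2022) obtain error probabilities that decay like the inverse square root of the budget. To our knowledge, no earlier work determines the typical difficulty of support identification as the number of constraints grows.

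### 6.2. Random games and linear programs

Jonasson (2004) proved that the support of a square random game contains a constant fraction of the strategies and omits a constant fraction. Cosson & Massoulié (2026) determined the order of the value of a Gaussian game. Lemma 2.1 overlaps with these results, and we prove the form we need.

Those works concern a single matrix, whereas Theorem 3.1 compares two correlated ones. Chatterjee & Ray (2024) study the stability of random optimization problems under small perturbations. A cubic relation between excess cost and distance from the optimum was predicted for random matchings and tours by Aldous & Percus (2003).

Several of our tools are adapted from other settings:

- Bounds on small basic variables and reduced costs are familiar from smoothed analysis (Spielman & Teng, 2003).
- The leave-out argument in Lemma A.3 follows the idea of stable sample compression (Bousquet et al., 2020).
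- The split into sparse and spread vectors is standard in random matrix theory (Rudelson & Vershynin, 2008).
- Part 4 of Theorem 3.1 uses the rotation argument of Kindler & O'Donnell (2012).

## 7. Conclusion

On a Gaussian OAK instance with many knapsacks, a budget of order $n$ classifies all but a small constant fraction of the arms. Up to constants, reducing the number of errors by a factor $r$ costs a factor $r^3$ in budget, until exact identification is reached at order $n^4$. Adaptive sampling improves only the constants.

The proofs use a Gaussian prior, noise that is independent across resources, and a bounded ratio $m/d$. We leave open other models, and whether the loss $\eta$ can be removed for $B\gg n^4$.

## A. Analysis of Complexity Measure (Theorem 3.1)

We repeatedly use two facts. First, $\|w\|\ge n^{-1/2}$. Second, up to a null set:

> (∗) $S=I$ if and only if the subgame on the columns $I$ has full column support and its solution $(w,v)$ satisfies $\langle w,A_i\rangle>v$ for all $i\notin I$.

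### A.1. Lemmas for one game

**Proof of Lemma 2.1.** The bound $\|A\|\le2\sqrt n$ is overwhelming, by Gaussian concentration and $\mathbb E\|A\|\le\sqrt m+\sqrt d$.

For a fixed unit vector $h$, the event $\|(Ah)_+\|\ge\sqrt d/2$ is overwhelming. Take a union bound over a net of mesh $\frac18\sqrt{d/n}$ in the unit vectors with at most $\alpha m$ nonzero entries, where $\alpha$ is a small constant. It is then overwhelming that $\|(Ah)_+\|\ge\sqrt d\,\|h\|/4$ for every $\alpha m$-sparse $h$.

In a probability vector $y$, the entries above $1/(\alpha m)$ form an $\alpha m$-sparse vector. The remaining entries have norm at most $(\alpha m)^{-1/2}$. Consequently
$$\sqrt n\,\|y\|\lesssim1+\|(Ay)_+\|\quad\text{for all probability vectors }y, \tag{3}$$
and the same holds for $-A^\top$.

Suppose $v\ge0$. Then $A^\top w\ge0$, so (3) for $-A^\top$ gives $\|w\|\lesssim n^{-1/2}$. Next, $v\sqrt m\le\|A^\top w\|\lesssim1$. Finally, $\|(Ax)_+\|\le v\sqrt d\lesssim1$, so (3) gives $\|x\|\lesssim n^{-1/2}$. The case $v<0$ follows by transposition.

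It remains to bound $|S|$. Let $p_k$ be the probability that a $d\times k$ Gaussian game has full column support and value at most $K/\sqrt n$. Put $p_*=\mathbb P(N(0,1)>K)$. In a game with $k+r$ columns, (∗) shows that each set of $k$ columns is the support with probability at least $p_kp_*^r$. These events are disjoint, so $\binom{k+r}{r}p_kp_*^r\le1$. Taking $r=\lfloor kp_*/2\rfloor$ gives $p_k\le2^{-r}$. Hence
$$\mathbb P\big(|S|>(1-c)m,\ v\le K/\sqrt n\big)\le\sum_{k>(1-c)m}\binom mk p_k,$$
which is exponentially small when $c$ is small. Transposition gives $|J|\le(1-c)d$. □

**Lemma A.1.** $\mathbb E\langle w,u\rangle\gtrsim n^{-1/2}$.

*Proof.* By symmetry of the columns, $\mathbb E\langle w,u\rangle=\mathbb E\langle w,A_m\rangle$. Let $(w^\circ,v^\circ)$ solve the game without column $m$, and put $Z=\langle w^\circ,A_m\rangle$. If $Z\ge v^\circ$, then $w=w^\circ$. Otherwise,
$$\langle w,A_m\rangle\ge v\ge(w^\circ)^\top Ax\ge(1-x_m)v^\circ+x_mZ .$$
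In both cases $\langle w,A_m\rangle-Z\ge(1-x_m)(v^\circ-Z)_+$.

Since $w^\circ$ is independent of $A_m$, we have $\mathbb EZ=0$, and $Z\le-(K+1)/\sqrt n$ with probability at least $c$. For regular $A$ we also have $x_m\le1/2$ and $v^\circ\ge v\ge-K/\sqrt n$. Taking expectations proves the lemma. □

We call $nx_i$ and $\sqrt n\,s_j$ the *scaled primal variables*, and $nw_j$ and $\sqrt n\,R_i$ the *scaled dual variables*.

**Lemma A.2.** *For distinct scaled variables $X_1,\dots,X_r$ and all $t_1,\dots,t_r>0$,*
$$\mathbb P(0<X_l\le t_l\text{ for all }l)\lesssim_r t_1\cdots t_r .$$

*Proof.* By dropping conditions, we may assume that every $t_l\le1/(2r)$. Let $P$ denote the projection onto $\mathbf 1^\perp$, and put
$$A^\circ=PAP,\qquad f=PA\mathbf 1/m,\qquad z=PA^\top\mathbf 1/d .$$
These are independent, and $\sqrt m\,f$ and $\sqrt d\,z$ are standard Gaussian vectors in $\mathbf 1^\perp$. A nonnegative complementary tuple $(x,s,w,R)$ with $\mathbf 1^\top x=\mathbf 1^\top w=1$ solves the game exactly when
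$$f=-A^\circ x-Ps,\qquad z=-(A^\circ)^\top w+PR .$$

Fix $A^\circ$. Subtract $t_l$ from each $X_l$. Then divide $(x,s)$ by $\alpha(t)$ and $(w,R)$ by $\beta(t)$, where $\alpha(t)$ and $\beta(t)$ are the new sums of $x$ and $w$. These two functions are affine in $t$, with slopes $0$ or $-1/n$, and take values in $[1/2,1]$. The resulting tuple satisfies the two equations for
$$f^t=\frac{f+\sum_lt_la_l}{\alpha(t)},\qquad z^t=\frac{z+\sum_lt_l\tilde a_l}{\beta(t)} .$$
Here $a_l$ equals $A^\circ e_i/n$ for the variable $x_i$, equals $Pe_j/\sqrt n$ for $s_j$, and is zero for dual variables. Likewise, $\tilde a_l$ equals $(A^\circ)^\top e_j/n$ for $w_j$, equals $-Pe_i/\sqrt n$ for $R_i$, and is zero for primal variables.

This operation preserves all signs when every $X_l>t_l$. Its inverse preserves all signs when every $X_l>0$. Let $E$ be the set of $(f,z)$ at which every $X_l>0$, and let $p_t$ be the density of $(f^t,z^t)$ given $A^\circ$. We have shown that
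$$F(t):=\mathbb P(X_l>t_l\text{ for all }l)=\mathbb E\int_Ep_t .$$

Up to a constant, the log-density of $f^t$ at a point $y$ is
$$(d-1)\log\alpha-\frac m2\Big\|\alpha y-\sum_lt_la_l\Big\|^2 .$$
Put $h_l=a_l-(\partial_l\alpha)y$ and evaluate at $y=f^t$. The first derivatives in $t$ are $O(1)+m\langle f,h_l\rangle$. The second derivatives are $O(1)-m\langle h_l,h_{l'}\rangle$. The higher derivatives of order at most $r$ are $O_r(1)$.

All of these have bounded moments of every order. Indeed, $\sqrt n\|a_l\|$, $\|f\|$ and $\|f^t\|$ do, and $m\langle f,a_l\rangle$ is conditionally $N(0,m\|a_l\|^2)$. The same argument applies to $z^t$.

The ratio $\partial_1\cdots\partial_rp_t/p_t$ is a polynomial in these derivatives. Therefore $|\partial_1\cdots\partial_rF|\lesssim_r1$ on $[0,1/(2r)]^r$. By inclusion–exclusion, the probability in the lemma is the integral of $(-1)^r\partial_1\cdots\partial_rF$ over $\prod_l[0,t_l]$. □

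Let $q$ range over the $n$ arms and resources. Each $q$ has exactly one positive scaled variable, which we call $U_q$. Define
$$Y_q=\frac{nU_q}{\bar M},\qquad Q=\sum_q\log(1+Y_q^{-2}).$$
By Lemma A.2, the count $Z(y)=\#\{q:Y_q\le y\}$ has $r$-th factorial moment $O_r((\bar My)^r)$. Hence $\|Z(y)\|_p\lesssim_p\bar M(y+y^{1/p})$ for every integer $p\ge1$. Minkowski's inequality gives
$$\|Q\|_p=\Big\|\int_0^\infty\frac{2Z(y)}{y(1+y^2)}\,dy\Big\|_p\lesssim_p\bar M. \tag{4}$$

### A.2. Lemmas for two games

Let $\mathcal G$ be the overwhelming event that $A$ and $A'$ are both regular.

**Lemma A.3.** *Under either coupling, there is a random variable $\zeta\ge0$ with $\|\zeta\|_p\lesssim_p1$ such that, on $\mathcal G$,*
$$n^{3/2}\|w-w'\|\lesssim N+\zeta .$$
*Under the full coupling we may also require $n^{3/2}\|x-x'\|\lesssim|J\triangle J'|+\zeta$ on $\mathcal G$.*

*Proof.* Write $\hat w=w/\|w\|$ and $\theta=\|\hat w-\hat w'\|$. Since $1/\|w\|=\langle\hat w,\mathbf 1\rangle$, on $\mathcal G$ we have
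$$\|w-w'\|\le\|w\|\theta+\|w\|\|w'\|\sqrt d\,\theta\lesssim\theta/\sqrt n .$$
We will find $c_0>0$ such that, for all $a\in(0,2]$,
$$\mathbb P(\mathcal G,\ \theta\ge a,\ N\le c_0an)\lesssim e^{-can}. \tag{5}$$
Given (5), set $\zeta=n\theta\,\mathbb 1\{\mathcal G,\ N\le c_0n\theta/2\}$. Summing (5) over dyadic values of $an$ shows that $\zeta$ has an exponential tail. Also, $n\theta\le2N/c_0+\zeta$ on $\mathcal G$. This proves the first claim. The second follows by transposition, after adding the two variables $\zeta$.

*Step 1: a constraint on nearly optimal arms.* Under the full coupling, let $(\tilde A,\tilde A')=(A,A')$. Under the row coupling, let $\tilde A=\tilde A'=A-u\mathbf 1^\top$. Put
$$\tau=\min_i\langle\hat w,\tilde A_i\rangle,\qquad\tau'=\min_i\langle\hat w',\tilde A'_i\rangle .$$
Then $\langle\hat w,\tilde A_i\rangle=\tau+R_i/\|w\|$. On $\mathcal G$ we have $|\tau|\lesssim1$ and $\|u\|\lesssim1$.

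Exchanging $A$ and $A'$ exchanges $\tau$ and $\tau'$. So it suffices to bound the probability of the event $\mathcal E$ obtained by adding the condition $\tau'\ge\tau$ to the event in (5).

Let $V_i=(A_i,G_i)\in\mathbb R^{2d}$. Set $(\rho_1,\epsilon_1)=(\rho,\epsilon)$ for the full coupling and $(\rho_1,\epsilon_1)=(1,0)$ for the row coupling. Define
$$\gamma=\rho_1\langle\hat w,\hat w'\rangle\in[0,1],\qquad\lambda=\sqrt{1-\gamma^2},\qquad\nu=(\rho_1\hat w'-\gamma\hat w,\ \epsilon_1\hat w')/\lambda .$$
The vector $\nu$ is a unit vector orthogonal to $(\hat w,0)$. On $\mathcal E$ we have $\lambda\ge a/\sqrt2$, $\ 1-\gamma\le\lambda$, and
$$\tau\le\langle\hat w',\tilde A'_i\rangle=\gamma\langle\hat w,\tilde A_i\rangle+\lambda\big(\langle\nu,V_i\rangle+O(1)\big).$$
Let $F=\{i\notin S:R_i\le a\|w\|\}$. It follows that, on $\mathcal E$,
$$\langle\nu,V_i\rangle\ge-O(1)\quad\text{for all }i\in F. \tag{6}$$

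*Step 2: leaving arms out.* Form a set $I$ by including each $i\notin S$ independently with probability $1/2$. Since $|S'\setminus S|\le c_0an$ on $\mathcal E$,
$$\mathbb P(\mathcal E)\le2^{c_0an}\,\mathbb P(\mathcal E,\ I\cap S'=\emptyset). \tag{7}$$

Condition on $S$ and $(V_i)_{i\in S}$, which determine $w$ and $v$. We may assume that $|S|\le(1-c)m$ and $|v|/\|w\|\le K$, since otherwise $\mathcal G$ fails. By (∗), the remaining $V_i$ are independent standard Gaussian vectors conditioned on $\langle\hat w,A_i\rangle>v/\|w\|$. Each $i\notin S$ therefore lies in $F$ independently, with probability $\gtrsim a$. By Chernoff bounds, outside an event of probability $O(e^{-can})$ we have
$$|I|\gtrsim n,\qquad|I\cap F|\gtrsim an .$$
We also discard the exponentially unlikely event $\|G\|>2\sqrt n$.

Next, condition on $I$, on all the numbers $\langle\hat w,A_i\rangle$, on $(V_i)_{i\notin I}$, and on the average $\bar V$ of $(V_i)_{i\in I}$. These data determine $F$ and $\sum_iV_i$. Under either coupling, they therefore determine the columns of $A'$ outside $I$.

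Let $w''$ solve the game on those columns. Define $\nu''$ from $w''$ as $\nu$ was defined from $w'$. If the denominator vanishes, take any unit vector orthogonal to $(\hat w,0)$. On the event $I\cap S'=\emptyset$ we have $w''=w'$.

Before we conditioned on $\bar V$, the components of $(V_i)_{i\in I}$ orthogonal to $(\hat w,0)$ were independent standard Gaussian vectors. Their deviations from their average are independent of that average. Hence $(\langle\nu'',V_i-\bar V\rangle)_{i\in I}$ has the conditional law of $(g_i-\bar g)_{i\in I}$, where the $g_i$ are independent $N(0,1)$ variables with average $\bar g$.

On the events retained, $\|\bar V\|\le(\|A\|+\|G\|)/\sqrt{|I|}\lesssim1$. So (6) requires $g_i-\bar g\ge-K_1$ for all $i\in I\cap F$, for some constant $K_1$. The probability of this is at most
$$\mathbb P(\bar g\le-1)+\mathbb P(g_1\ge-K_1-1)^{|I\cap F|}\lesssim e^{-can}.$$
Thus the probability on the right of (7) is $O(e^{-c_1an})$, where $c_1$ does not depend on $c_0$. Choosing $c_0=c_1/2$ proves (5). □

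Let $D$ be the set of arms in $S\triangle S'$ together with the resources in $J\triangle J'$. Define the Lagrangian gap and its scaled form:
$$\Gamma_0=\langle R,x'\rangle+\langle s,w'\rangle+\langle R',x\rangle+\langle s',w\rangle,\qquad\Gamma=\frac{n^{7/2}}{\bar M^2}\,\Gamma_0=\sum_{q\in D}Y_qY'_q .$$
For a set $E$ of arms and resources, define the description length
$$L(E)=\sum_{q\in E}\big(1+\log(1+Y_q^2)\big).$$
Write $L=L(D)$. Then $|D|\le L$, and
$$\sum_Ee^{-L(E)}\le\prod_q(1+Y_q^{-2})=e^Q. \tag{8}$$

**Lemma A.4.** *If $\Xi\ge Q+Q'$, then $L+\Xi\lesssim(\Gamma+\Xi)^{3/5}\,\Xi^{2/5}$.*

*Proof.* Put $\pi_q=Y_qY'_q$. Since $\min(Y_q,Y'_q)^2\le\pi_q$,
$$\log(1+Y_q^{-2})+\log(1+Y_q'^{-2})\ge\log(1+1/\pi_q)\ge(1+\pi_q)^{-1}.$$
Therefore $\sum_D(1+\pi_q)^{-1}\le\Xi$. The inequality $1+\pi\le2\pi+(1+\pi)^{-1}$ then gives $\sum_D(1+\pi_q)\le2\Gamma+\Xi$.

Next, $1+Y_q^2\le(1+\pi_q^2)(1+Y_q'^{-2})$, so $L\lesssim Q'+\sum_D(1+\pi_q)^{1/5}$. By Hölder's inequality,
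$$\sum_D(1+\pi_q)^{1/5}\le\Big(\sum_D(1+\pi_q)\Big)^{3/5}\Big(\sum_D(1+\pi_q)^{-1}\Big)^{2/5}.$$
Combining these bounds proves the lemma. □

**Lemma A.5.** *There is a random variable $\Xi\ge\bar M+Q+Q'+\zeta$ with $\|\Xi\|_p\lesssim_p\bar M$ such that, on $\mathcal G$,*
$$\Gamma\lesssim\frac{M^{3/2}}{\bar M^2}\,(|D|+\zeta)\sqrt{L+\Xi}.$$
*Under the row coupling, $|D|$ can be replaced by $N$.*

*Proof.* Let $h=x/\|x\|$ for the full coupling and $h=\mathbf 1/\sqrt m$ for the row coupling. The vector $g=Gh$ is standard Gaussian and is independent of $(A,\ G(I-hh^\top))$.

Each candidate value $E$ of $D$ specifies supports $(S_E,J_E)$. We consider only candidates for which these are nonempty and have equal size. Let $W_E$ be the space of vectors $y$ supported on $J_E$ such that
$$(A'^\top y)_{S_E}\in\operatorname{span}(\mathbf 1_{S_E},x_{S_E}).$$
The square submatrices of $A'$ are invertible, so $\dim W_E\le2$. Changing $g$ changes $A'^\top y$ only by a multiple of $h$, so $W_E$ does not depend on $g$. Moreover, $w'\in W_D$.

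Let $\Pi_E$ be the projection onto $W_E+\operatorname{span}(w)$. Given $(A,\ G(I-hh^\top))$, the mean of $\exp(\|\Pi_Eg\|^2/4)$ is at most $2^{3/2}$. By (8) and Markov's inequality, the variable
$$\chi=\log_+\sum_E\exp\big(\|\Pi_Eg\|^2/4-L(E)-Q\big)$$
has an exponential tail. The term $E=D$ gives
$$|\langle w'-w,g\rangle|\le2\|w'-w\|\sqrt{L+Q+\chi}. \tag{9}$$
Let $\Xi=\bar M+Q+Q'+\zeta+\chi$. Under the full coupling, add the transposed version of $\chi$ as well. The moment bound on $\Xi$ follows from (4).

*Full coupling.* Write $\Gamma_0=\Gamma_1+\Gamma_2$, where
$$\Gamma_1=w^\top Ax'-w'^\top Ax\ge0,\qquad\Gamma_2=w'^\top A'x-w^\top A'x'\ge0 .$$
Then
$$\tfrac12\Gamma_0\le\rho\Gamma_1+\Gamma_2=\epsilon\big((w'-w)^\top Gx-w^\top G(x'-x)\big).$$
By (9) and its transpose, on $\mathcal G$,
$$\Gamma_0\lesssim\frac\epsilon{\sqrt n}\big(\|w'-w\|+\|x'-x\|\big)\sqrt{L+\Xi}.$$

*Row coupling.* Here $A'-A=(u'-u)\mathbf 1^\top$, so
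$$\Gamma_0=\langle w'-w,u'-u\rangle=\frac\epsilon{\sqrt m}\langle w'-w,g\rangle-(1-\rho)\langle w'-w,u\rangle. \tag{10}$$
On $\mathcal G$ the last term is $O(\epsilon^2\|w'-w\|)$. Also, $n\epsilon^2\le M\le\Xi$. Hence
$$\Gamma_0\lesssim\frac{\epsilon}{\sqrt n}\|w'-w\|\sqrt{L+\Xi}.$$

In both cases, apply Lemma A.3 and use $n^{3/2}\epsilon=M^{3/2}$. □

### A.3. Proof of Theorem 3.1

**Part 1.** On $\mathcal G$, Lemmas A.5 and A.4 give
$$\Gamma+\Xi\lesssim\bar M^{-1/2}(L+\Xi)^{3/2}\lesssim\bar M^{-1/2}(\Gamma+\Xi)^{9/10}\,\Xi^{3/5}.$$
The first inequality also uses $\Xi\ge\bar M$. Rearranging gives $L+\Xi\lesssim\Gamma+\Xi\lesssim\Xi^6/\bar M^5$. Consequently
$$\|(L+\Xi+\Gamma)\mathbb 1_{\mathcal G}\|_p\lesssim_p\bar M. \tag{11}$$
Part 1 follows because $N\le\min(L,n)$ and $\mathcal G$ is overwhelming.

**Part 2.** Now $\bar M=1$. Lemma A.5 and (11) give $\|\Gamma\mathbb 1_{\mathcal G}\|_p\lesssim_pM^{3/2}$.

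Call $q$ *primal* or *dual* according to the type of its positive variable. Let $\Psi$ be the product of the smallest primal $Y_q$ and the smallest dual $Y_q$.

Each game has exactly $|S|+d-|J|=d$ primal indices. So if $D\ne\emptyset$, some index $q$ changes from primal to dual, and some index $r$ changes from dual to primal. Therefore
$$\Gamma\ge Y_qY'_q+Y_rY'_r\ge2\sqrt{Y_qY_r\cdot Y'_qY'_r}\ge2\min(\Psi,\Psi').$$

By Lemma A.2 and a union bound, the probability that some $Y_q\le t$ is $O(t)$. Likewise, the probability that the primal and dual minima are at most $t_1$ and $t_2$ is $O(t_1t_2)$.

If $\Psi\le t\le1$ and both minima exceed $t$, then both lie in $(t,1)$. A dyadic decomposition therefore gives $\mathbb P(\Psi\le t)\lesssim t\log(2/t)$. Hence
$$\mathbb P(D\ne\emptyset)\lesssim_pt\log(2/t)+(M^{3/2}/t)^p+e^{-cn}.$$
Take $t=(M^{3/2})^{1-\eta/2}$ and $p=2/\eta$.

**Part 3, row coupling.** Assume $M\ge1$. Using (10), exchangeability, $\mathbb E[u'\mid A]=\rho u$ and Lemma A.1, we get
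$$\mathbb E\Gamma_0=2(1-\rho)\,\mathbb E\langle w,u\rangle\gtrsim\epsilon^2/\sqrt n .$$
Thus $\mathbb E\Gamma\gtrsim n^3\epsilon^2/M^2=M$.

Since $\Gamma\lesssim n^{7/2}(\|A\|+\|A'\|)$, the complement of $\mathcal G$ contributes an exponentially small amount to this mean. Lemma A.5, the Cauchy–Schwarz inequality and (11) now give
$$M\lesssim\mathbb E[\Gamma\mathbb 1_{\mathcal G}]\lesssim M^{-1/2}\,\|N+\zeta\|_2\,\|(L+\Xi)\mathbb 1_{\mathcal G}\|_1^{1/2}\lesssim\|N\|_2+1 .$$
So $\|N\|_2\gtrsim M$ once $M$ is at least a large constant $M_0$. By part 1, $\|N\|_4\lesssim M$. The Paley–Zygmund inequality for $N^2$ gives $\mathbb P(N\ge cM)\ge c$.

**Part 4, row coupling.** Let $\phi=\arccos\rho\asymp\epsilon$. Keep $\bar A$ fixed, and consider the games with row means
$$u^{(l)}=u\cos(l\phi)+(G\mathbf 1/m)\sin(l\phi),\qquad l=0,1,\dots$$
Any two consecutive games have the law of the row coupling with parameter $\epsilon$.

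Let $k$ be the least positive integer with $\sin(k\phi)\ge(M_0/n)^{3/2}$. For large $n$ we have $k\phi\le\pi/3$ and $k\lesssim1/(n^{3/2}\epsilon)$. By part 3, the supports at $l=0$ and $l=k$ differ with probability at least $c$. A union bound gives $k\,\mathbb P(N\ge1)\ge c$.

**Parts 3 and 4, full coupling.** Expand a square-integrable function $f(A)$ in Hermite polynomials of the independent Gaussians $u$ and $\bar A$. Conditional expectation under the row coupling multiplies a term of degrees $(k_1,k_2)$ by $\rho^{k_1}$. Under the full coupling it multiplies that term by $\rho^{k_1+k_2}$. Hence $\mathbb E(f(A)-f(A'))^2$ is at least as large under the full coupling.

Sum this inequality over the functions $f=\mathbb 1\{i\in S\}$. This gives $\mathbb EN\gtrsim M$ for $M\ge M_0$, and part 3 follows from part 1 and the Paley–Zygmund inequality. Summing instead over the functions $f=\mathbb 1\{S=I\}$, for $I\subseteq[m]$, gives part 4. □

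## B. Analysis of Vertex Gaps (Proposition 5.1)

Apply the row coupling to $-A^\top$ with $M=M_0$. Then every column of $A'-A$ is a constant vector. By part 3 of Theorem 3.1, together with (11) and Markov's inequality, the following hold simultaneously with probability at least $c$:
$$\mathcal G,\qquad J\ne J',\qquad\Gamma_0\lesssim n^{-7/2}.$$

Put $\tilde v=\max_j(Ax')_j$. Because the columns of $A'-A$ are constant, $s'=\tilde v\mathbf 1-Ax'$. Therefore
$$0\le\tilde v-v=\langle w,s'\rangle+\langle R,x'\rangle\le\Gamma_0 .$$

Define $y'$ by $\mu_iy'_i=bx'_i/(\frac12+\sigma\tilde v)$. By (2), this point is feasible for (1). Its support is $S'$, and its binding resources are $J'$. Almost surely every square submatrix of $C$ is invertible, so $y'$ is a vertex. It differs from the optimum because $J'\ne J$. Thus
$$\Delta_2\le\frac b{\frac12+\sigma v}-\frac b{\frac12+\sigma\tilde v}\le16\,b\sigma\,\Gamma_0\lesssim b\sigma n^{-7/2},$$
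and $H\ge2/\Delta_2^2\gtrsim n^7$. □
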